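\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cM}{\mathcal M}

\title{Generic and Short-Time Uniqueness of Tame $e_1$-Geodesics\\ for the Wasserstein KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Kullback--Leibler divergence (WKL divergence) is the weighted energy of an $e_1$-geodesic, the curve traced by a density under an autonomous gradient flow. We ask when the two endpoints determine the potential up to a constant. On every closed connected Riemannian manifold, we prove that they generically do so among tame potentials, with no smallness assumption. Tameness is a summability condition on trajectories that holds for all Morse, Morse--Bott, and real-analytic functions. For every smooth positive initial density, a generic smooth potential shares its endpoint with no other tame potential. For a generic initial density, this holds for all real-analytic potentials at once, so the $e_1$-exponential map is globally injective on them. An example on the circle shows that genericity cannot be dropped. Sufficiently short segments of a tame geodesic need no genericity: they are unique in a fixed ball of smooth potentials, by a Lipschitz stability estimate. Finally, on $\R^n$, consider a Gaussian geodesic generated by a strictly concave quadratic potential, and the class of smooth potentials with bounded Hessian and a fixed modulus of strong concavity. Short segments have no other connector in this class, and for all but countably many lengths the quadratic connector is isolated in it.
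\end{abstract}

\section{Introduction}

In classical information geometry, the exponential geodesic between two positive densities can be read off from its endpoints: its generator is their log-likelihood ratio. For this reason the canonical divergence of Ay and Amari \cite{AyAmari}, an energy integral along that geodesic, is a function of the two densities alone.

Ay \cite{Ay} carried out the same construction for the Otto metric \cite{Otto}. The connection conjugate to the mixture connection is then the $e_1$-connection. Its geodesics are the curves $\mu_t=(\varphi^f_t)_*\mu$, where $\varphi^f_t$ is the gradient flow of a time-independent potential $f$. The resulting \emph{Wasserstein KL divergence} is
\begin{equation}\label{eq:wkl}
D_{\rm WKL}(\mu\Vert\nu)=\int_0^1 t\int|\nabla f|^2\,d\mu_t\,dt,
\qquad\text{where }(\varphi_1^f)_*\mu=\nu .
\end{equation}
Here the generator solves a nonlinear and nonlocal equation. Before \eqref{eq:wkl} can be used as a definition, one needs to know that $\mu$ and $\nu$ determine $f$.

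Datar and Ay \cite{DatarAy} proved that two nondegenerate Gaussian measures are joined by exactly one \emph{quadratic} potential, and they evaluated \eqref{eq:wkl} for it. Stein, Datar, and Ay \cite{SDA} define the general divergence as an infimum over all connecting geodesics. They conjecture that the quadratic geodesic is the only one between Gaussian or elliptic endpoints. In dimension one, De Nitti and Fern\'andez-Real \cite{DNFR} construct infinitely many autonomous fields of low regularity with the same endpoints, whereas smooth generators of a given interval diffeomorphism are rigid \cite{Szekeres,Kopell}. We know of no uniqueness theorem for general potentials in dimension two or higher.

The question is also an inverse problem, namely whether two unpaired population snapshots identify the landscape that drives the population. Existing identifiability theorems use more data. For gradient diffusions they use the entire curve of marginals, or three marginals at random times together with a countable list of candidates \cite{Hashimoto,Guan}. A diffeomorphism of an $n$-manifold is identified by its action on more than $2n+1$ generic densities \cite{BGY}.

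The present article proves three uniqueness results from a single pair of densities. The main one, Theorem~\ref{thm:generic}, concerns geodesics of arbitrary length on a closed manifold of any dimension. Its competitors are all \emph{tame} potentials, which include the Morse, Morse--Bott, and real-analytic functions. For each initial density, a generic potential has no tame competitor. For a generic initial density, no member of a prescribed $\sigma$-compact family has one, and the space of all real-analytic potentials is such a family. Theorem~\ref{thm:short} treats short tame geodesics from every initial density, against all small smooth competitors. Theorem~\ref{thm:gauss} proves short-time and local versions of the conjecture of \cite{SDA} for contracting Gaussian geodesics, among strongly concave potentials with bounded Hessian.

The inverse function theorem is not available for these questions. The differential of the endpoint map averages an elliptic operator over a unit time interval of the flow, and this average annihilates oscillations of period one along trajectories. We use instead an exact identity that is linear in the difference of two potentials. Summed along a trajectory, it controls these oscillations from the critical points, where smoothness excludes them. Each trajectory has two ends, so the endpoint equation is overdetermined, and the surplus condition yields generic uniqueness. This condition is an additive relative of the Mather invariant of interval diffeomorphisms (see \cite{EBN}), and its use is in the spirit of Palis' theorem that few diffeomorphisms embed in flows \cite{Palis}.

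Section~\ref{sec:geometry} introduces tame potentials and derives the comparison identity. Section~\ref{sec:closed} contains the results on closed manifolds and an example of nonuniqueness. Section~\ref{sec:gauss} treats Gaussian measures. Appendix~\ref{app:map} recovers a potential from its time-one map, and Appendix~\ref{app:liouville} proves a Liouville theorem for the linearized Gaussian equation.

\section{The $e_1$-Exponential Map: Connectors, Comparison, and Tame Potentials}\label{sec:geometry}

\noindent\textbf{Notation and conventions.}
Outside Section~\ref{sec:gauss} and Appendix~\ref{app:liouville}, $M$ is a closed connected smooth Riemannian manifold of dimension $n\ge1$. Potentials are $C^\infty$ functions. Measures have the form $\mu=e^a\vol$ with $a\in C^\infty(M)$; their total mass plays no role. Vector fields act on functions by differentiation, and $\|\xi\|_{C^1}=\max(\|\xi\|_\infty,\|\nabla\xi\|_\infty)$. The weighted Laplacian is $\Delta_\mu h=\Delta h+\langle\nabla a,\nabla h\rangle$. The $W^{2,q}$ and Schauder estimates \cite[Chapters~6 and~9]{GT} give, for $0<\alpha<1$,
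\begin{equation}\label{eq:elliptic}
\|\nabla h\|_{C^\alpha}\le C\|\Delta_\mu h\|_\infty,
\qquad
\|\nabla h\|_{C^3}\le C\|\Delta_\mu h\|_{C^3}.
\end{equation}

\subsection{A Linear Identity for Two Geodesics}

Let $\varphi^f_t$ be the flow of $\nabla f$. The $e_1$-exponential map is
\[
\Exp_\mu f:=(\varphi_1^f)_*\mu ,
\]
and we call $f$ a \emph{connector} from $\mu$ to $\Exp_\mu f$. Write $\mu_t=(\varphi_t^f)_*\mu=e^{a_t}\vol$. The continuity equation and the relation $\dot\mu_t=(\varphi^f_t)_*\dot\mu_0$ give
\begin{equation}\label{eq:score}
\dot a_t=-\Delta_{\mu_t}f=-(\Delta_\mu f)\circ\varphi^f_{-t}.
\end{equation}

We compare two geodesics $\mu_t=(\varphi^g_t)_*\mu=e^{a_t}\vol$ and $\mu'_t=(\varphi^{g'}_t)_*\mu'=e^{a'_t}\vol$. Put
\begin{equation}\label{eq:notation}
h=g'-g,\qquad \xi_t=a_t'-a_t,\qquad u=\Delta_{\mu'}h,\qquad v_t=\langle\nabla\dot a'_t,\nabla h\rangle,
\end{equation}
and write $X=\nabla g$ and $x_t=\varphi_t^g(x)$. The next lemma also holds on noncompact manifolds, provided both flows are complete.

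\begin{lemma}[Comparison identity]\label{lem:identity}
For every point $x$ and every $\tau>0$,
\begin{align}
\int_0^\tau(\Delta_{\mu'_t}h)(x_t)\,dt&=\xi_0(x)-\xi_\tau(x_\tau),\label{eq:identity}\\
u(x_\tau)-u(x)&=(X\xi_0)(x)-(X\xi_\tau)(x_\tau)+\int_0^\tau\bigl[v_t(x_t)-v_t(x_\tau)\bigr]\,dt.\label{eq:step}
\end{align}
At a critical point $p$ of $g$,
\begin{equation}\label{eq:critical}
u(p)=\frac{\xi_0(p)-\xi_\tau(p)}{\tau}-\int_0^\tau\Bigl(1-\frac t\tau\Bigr)v_t(p)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:score},
\[
\frac{d}{dt}a_t(x_t)=-\Delta g(x_t),\qquad
\frac{d}{dt}a'_t(x_t)=-\bigl(\Delta g'+\langle\nabla a'_t,\nabla h\rangle\bigr)(x_t).
\]
Subtracting and integrating gives \eqref{eq:identity}. Next, $\Delta_{\mu'_t}h=u+w_t$ with $w_t=\int_0^tv_s\,ds$. At $x=p$, \eqref{eq:identity} therefore becomes \eqref{eq:critical}. At the point $x_s$ it reads
\[
\int_s^{s+\tau}(u+w_{t-s})(x_t)\,dt=\xi_0(x_s)-\xi_\tau(x_{s+\tau}).
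\]
Differentiation at $s=0$ gives \eqref{eq:step}.
\end{proof}

These identities are exact. They involve the trajectories of only one potential, and the other enters through the coefficients.

\subsection{Tame Potentials}

For $0<\alpha\le1$, define
\[
\Lambda_\alpha(g):=\sup_{x\in M}\ \sum_{k\in\Z}\ \max_{k\le t\le k+1}|\nabla g(x_t)|^\alpha .
\]
We call $g$ \emph{tame} if $\Lambda_\alpha(g)<\infty$ for some $\alpha<1$. Then $\Lambda_1(g)<\infty$ as well. Every trajectory thus has finite length and converges to critical points $x_{\pm\infty}$ as $t\to\pm\infty$. A unit interval meets at most $2+1/\tau$ of the intervals $[k\tau,(k+1)\tau]$, so
\begin{equation}\label{eq:scaling}
\Lambda_\alpha(\tau g)\le3\tau^{\alpha-1}\Lambda_\alpha(g),\qquad 0<\tau\le1 .
\end{equation}
The following is a variant of \L ojasiewicz's length estimate \cite{Loj}.

\begin{lemma}\label{lem:tame}
Suppose that each critical point $p$ of $g$ has a neighborhood on which $|g-g(p)|^\theta\le C|\nabla g|$ for some $\theta\in(0,1)$. Then $g$ is tame. In particular, Morse and Morse--Bott functions are tame, and so are real-analytic functions.
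\end{lemma}

\begin{proof}
By compactness there are finitely many critical values $c_i$, and $|\nabla g|\ge c\min_i|g-c_i|^\theta$ on $M$ for a common $\theta<1$. Choose $\alpha\in(0,1)$ with $\theta(2-\alpha)<1$. On a nonconstant trajectory, the substitution $s=g(x_t)$ gives
\[
\int_\R|\nabla g(x_t)|^\alpha dt\le C\sum_i\int_{\min g}^{\max g}|s-c_i|^{-\theta(2-\alpha)}ds<\infty .
\]
In unit time, $|\nabla g(x_t)|$ changes by at most the factor $\exp\|\nabla^2g\|_\infty$. Hence $\Lambda_\alpha(g)<\infty$. Morse--Bott functions satisfy the hypothesis with $\theta=1/2$. For real-analytic functions the hypothesis is \L ojasiewicz's gradient inequality, whose validity does not depend on the smooth metric.
\end{proof}

\subsection{Summation along Trajectories}

For tame $g$ and $\zeta\in C^1(M)$, set
\[
(\cM_g\zeta)(x):=\sum_{k\in\Z}(X\zeta)(x_k)-\bigl[\zeta(x_{+\infty})-\zeta(x_{-\infty})\bigr].
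\]
This is the difference between a Riemann sum and the integral of $X\zeta$ along the trajectory. It satisfies $\|\cM_g\zeta\|_\infty\le2\Lambda_1(g)\|\zeta\|_{C^1}$.

\begin{lemma}\label{lem:sum}
In the notation \eqref{eq:notation}, suppose that $\Lambda_\alpha(g)<\infty$ with $\alpha<1$, and that $\|a'_0\|_{C^3}+\|\nabla g'\|_{C^3}\le N$. Then
\begin{align}
\|u\|_\infty&\le(1+\Lambda_1(g))\bigl(\|\xi_0\|_{C^1}+\|\xi_1\|_{C^1}\bigr)+\mathcal R,\label{eq:one-end}\\
\|\cM_g(\xi_0-\xi_1)\|_\infty&\le\mathcal R,\label{eq:two-ends}
\end{align}
where $\mathcal R=C(1+\Lambda_\alpha(g))\|\nabla g'\|_{C^3}\|\nabla h\|_{C^\alpha}$ and $C=C(M,N,\alpha)$.
\end{lemma}

\begin{proof}
By \eqref{eq:score}, $\|\dot a'_t\|_{C^2}\le C\|\nabla g'\|_{C^3}$ for $0\le t\le1$. Thus
\[
\kappa:=\sup_{0\le t\le1}\|v_t\|_{C^\alpha}\le C\|\nabla g'\|_{C^3}\|\nabla h\|_{C^\alpha}.
\]
Apply \eqref{eq:step} with $\tau=1$ at the points $x_k$. The absolute values of the integral terms sum to at most $\kappa\Lambda_\alpha(g)$. By \eqref{eq:critical}, $u$ differs from $\xi_0-\xi_1$ by at most $\kappa/2$ at $x_{\pm\infty}$. Since $u$ is continuous, summation over $k\ge0$ gives \eqref{eq:one-end}, and summation over $k\in\Z$ gives \eqref{eq:two-ends}.
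\end{proof}

The remainder $\mathcal R$ is of lower order than $u$, so it can be absorbed at the price of finitely many parameters. Fix a dense sequence $(y_i)$ in $M$. Put $\Pi_mh=(h(y_1),\dots,h(y_m))$ and give $\R^m$ the maximum norm.

\begin{proposition}[Finite-dimensional reduction]\label{prop:finite}
Let $g$ be tame and let $N,\varepsilon>0$. There is an integer $m$ such that, whenever $\|a'_0\|_{C^3}+\|g'\|_{C^4}\le N$,
\begin{equation}\label{eq:finite}
\|\cM_g(\xi_0-\xi_1)\|_\infty\le\varepsilon\bigl(\|\xi_0\|_{C^1}+\|\xi_1\|_{C^1}\bigr)+m\,|\Pi_m(g'-g)| .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\alpha<1$ with $\Lambda_\alpha(g)<\infty$. For each $\delta>0$ there is $m$ such that all smooth $h$ satisfy
\begin{equation}\label{eq:ehrling}
\|h\|_{C^{1,\alpha}}\le\delta\|\Delta h\|_\infty+m|\Pi_mh| .
\end{equation}
Otherwise there would be $h_m$ with $\|h_m\|_{C^{1,\alpha}}=1$, $\|\Delta h_m\|_\infty\le1/\delta$, and $|\Pi_mh_m|\le1/m$. By \eqref{eq:elliptic} with a larger exponent, a subsequence would converge in $C^{1,\alpha}$ to a function of norm one that vanishes on a dense set.

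Put $\Xi=\|\xi_0\|_{C^1}+\|\xi_1\|_{C^1}$. By \eqref{eq:one-end}, $\|\Delta h\|_\infty\le C_1(\Xi+\|h\|_{C^{1,\alpha}})$, where $C_1$ depends on $g$ and $N$. For $\delta\le1/(2C_1)$, \eqref{eq:ehrling} gives $\|h\|_{C^{1,\alpha}}\le2C_1\delta\,\Xi+2m|\Pi_mh|$. Insert this in \eqref{eq:two-ends}, take $\delta$ small, and enlarge $m$.
\end{proof}

\section{Uniqueness of Connectors on Closed Manifolds}\label{sec:closed}

\subsection{Short Geodesics}

\begin{theorem}[Stability and short-time uniqueness]\label{thm:short}
Fix a smooth positive measure $\mu$.
\begin{enumerate}
\item For each $\alpha\in(0,1)$ there are $c,C>0$ such that any two potentials with $\|\nabla f\|_{C^3}(1+\Lambda_\alpha(g))\le c$ satisfy
\[
\|\nabla f-\nabla g\|_{C^\alpha}\le C(1+\Lambda_1(g))\Bigl\|\log\frac{d\Exp_\mu f}{d\Exp_\mu g}\Bigr\|_{C^1}.
\]
\item There is $\varepsilon_0=\varepsilon_0(M,\mu)>0$ with the following property. For every tame $g$ there is $\tau_0>0$ such that, if $0<\tau\le\tau_0$ and $f$ is any smooth potential with
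\[
\|\nabla f\|_{C^5}\le\varepsilon_0,\qquad\Exp_\mu f=\Exp_\mu(\tau g),
\]
then $f-\tau g$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first assertion, use \eqref{eq:one-end} with $g'=f$ and $\mu'=\mu$. By \eqref{eq:elliptic}, $\mathcal R\le\frac12\|u\|_\infty$ when $c$ is small. Absorb this term and apply \eqref{eq:elliptic} once more.

For the second assertion, put $\ell_f=\log(d\Exp_\mu f/d\mu)$. By \eqref{eq:score},
\[
\ell_f=-\int_0^1(\Delta_\mu f)\circ\varphi^f_{-t}\,dt
=-\Delta_\mu f+\int_0^1(1-t)\,\langle\nabla f,\nabla\Delta_\mu f\rangle\circ\varphi^f_{-t}\,dt .
\]
The last integral has $C^3$ norm at most $C\varepsilon_0\|\nabla f\|_{C^3}$. For small $\varepsilon_0$, \eqref{eq:elliptic} therefore gives
\[
\|\nabla f\|_{C^3}\le C\|\ell_f\|_{C^3}=C\|\ell_{\tau g}\|_{C^3}\le C_g\,\tau .
\]
If $\Lambda_\alpha(g)<\infty$, then $\|\nabla f\|_{C^3}(1+\Lambda_\alpha(\tau g))=O(\tau^\alpha)$ by \eqref{eq:scaling}. For small $\tau$, the first assertion applies to $f$ and $\tau g$.
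\end{proof}

\subsection{Geodesics of Arbitrary Length}

Write $\mu_a=e^a\vol$. Call $(a,f,g)$ a \emph{collision} if $g$ is tame, $f-g$ is not constant, and $\Exp_{\mu_a}f=\Exp_{\mu_a}g$. The potential $f$ need not be tame. We put $S=\varphi_1^f$ and $T=\varphi_1^g$.

A perturbation $\xi$ of $a$ changes the logarithmic density of the $f$-endpoint by $\xi\circ S^{-1}$. The next lemma finds a region in which $\cM_g$ detects such perturbations.

\begin{lemma}\label{lem:separate}
For every collision there is a nonempty open set $U$, containing no critical point of $f$ or $g$, such that
\begin{equation}\label{eq:detect}
\cM_g(\xi-\xi\circ S^{-1})=X\xi\quad\text{on }U,\qquad\text{for all }\xi\in C_c^\infty(U).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $U$ with $T^kU\cap U=\emptyset$ for all $k\ne0$ and $T^kU\cap SU=\emptyset$ for all $k\in\Z$. Put $\mu=\mu_a$ and $\Omega=\{\nabla g\ne0\}$.

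We first show that $S\ne T$ somewhere in $\Omega$. If not, $S$ maps $V=M\setminus\overline\Omega$ onto itself. Since $T$ is the identity on $V$, the map $S$ preserves $\mu|_V$, and so $\int_V(f\circ S-f)\,d\mu=0$. This forces $\nabla f=0$ on $V$, hence $S=T$ on $M$. By Lemma~\ref{lem:map} in Appendix~\ref{app:map}, $f-g$ is then constant, which is excluded.

The length of the full $g$-trajectory through $x$ is a finite, lower-semicontinuous, flow-invariant function of $x$. Its continuity points in $\Omega$ form a flow-invariant dense $G_\delta$ subset $\Omega'$ of $\Omega$. For $z\in\Omega'$, trajectories that start near $z$ have uniformly short tails. Hence $x_k\to z_k$ as $x\to z$, uniformly in $k\in\overline\Z:=\Z\cup\{\pm\infty\}$. Suppose that some $z\in\Omega'$ satisfies
\begin{equation}\label{eq:off-orbit}
Sz\notin\{z_k:k\in\overline\Z\}.
\end{equation}
The set on the right is compact, and $g(Tz)>g(z)$. A small neighborhood $U$ of $z$ therefore has both required properties.

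Assume that \eqref{eq:off-orbit} never holds. Then the Baire space $\Omega'$ is covered by the relatively closed sets $F_k=\{x\in\Omega':Sx=x_k\}$, $k\in\overline\Z$, so the union of their relative interiors is dense. The sets $F_{\pm\infty}$ have empty interior, because $S$ is injective and $x_{\pm\infty}$ is constant along trajectories. Thus $S$ is locally a power of $T$ on a dense open subset of $\Omega$. By continuity $DS\,X=X\circ S$ on $\Omega$, so $S$ commutes there with the flow of $X$.

Consequently each set $E_k=\{x\in\Omega:Sx=T^kx\}$, $k\in\Z$, is flow-invariant, and $SE_k=TE_k=E_k$. From $S_*\mu=T_*\mu$ we obtain
\[
\int_{E_k}(g\circ T^k-g\circ T)\,d\mu=0 .
\]
For $k\ne1$ the integrand has a strict sign, so $\mu(E_k)=0$. Hence $S=T$ on a dense subset of $\Omega$, contrary to the second paragraph.
\end{proof}

A Borel set $E\subset C^\infty(M)$ is \emph{Haar null} if some Borel probability measure vanishes on all translates of $E$. Such sets have empty interior and are stable under countable unions \cite{Christensen,HSY}. We call a set \emph{negligible} if it lies in a countable union of closed Haar null sets. The complement of a negligible set is thus both residual and prevalent.

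Say that $f$ is \emph{determined at $\mu$} if every tame $g$ with $\Exp_\mu g=\Exp_\mu f$ differs from $f$ by a constant. We can now state the main result.

\begin{theorem}[Generic global uniqueness]\label{thm:generic}
Let $M$ be a closed connected Riemannian manifold.
\begin{enumerate}
\item For every smooth positive $\mu$, all $f\in C^\infty(M)$ outside a negligible set are determined at $\mu$.
\item Let $\mathcal F\subset C^\infty(M)$ be $\sigma$-compact. For all $a\in C^\infty(M)$ outside a negligible set, every $f\in\mathcal F$ is determined at $\mu_a$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textit{Step 1: bump sums.}
Fix a finite atlas and a nonzero smooth function $\beta$ with compact support in the unit ball of $\R^n$. A \emph{coordinate ball} is a ball with rational center and radius that is relatively compact in a chart. For such a ball $B$, let $\mathcal B(B)$ consist of the finite or $C^\infty$-convergent sums of multiples of bumps $\beta((\cdot-y)/\rho)$, taken over pairwise disjoint balls $B(y,\rho)\subset B$.

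Let $P$ be a differential operator of order $k$ whose principal part does not vanish at a point $z$. Then there is $c>0$ such that
\begin{equation}\label{eq:bump}
\|P\psi\|_\infty\ge c\|\psi\|_{C^k},\qquad\psi\in\mathcal B(B),
\end{equation}
for all coordinate balls $B$ of a chart around $z$ that lie in a small neighborhood of $z$. Indeed, the supports are disjoint, so it is enough to consider one bump. After rescaling, \eqref{eq:bump} follows because a nonzero constant-coefficient operator does not annihilate $\beta$.

\medskip
\noindent\textit{Step 2: comparison of two collisions.}
A collision has \emph{level $N$} if $\|a\|_{C^3}+\|f\|_{C^5}+\|g\|_{C^4}\le N$. Fix a collision $(a,f,g)$ of integer level $N$, and let $U$ be given by Lemma~\ref{lem:separate}. Let $(a',f',g')$ be any other collision of level $N$. Constants may depend on the first collision and on $N$, but not on the second collision.

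Proposition~\ref{prop:finite} applies to $g$ and $g'$ with $\xi_0=a'-a$. The function $\xi_1$ depends only on the two endpoints, so we may compute it by applying \eqref{eq:identity} to $f$ and $f'$:
\begin{equation}\label{eq:xi1}
\xi_1=\xi_0\circ S^{-1}-\int_0^1\bigl(\Delta_{\nu'_t}(f'-f)\bigr)\circ\varphi^f_{t-1}\,dt,
\qquad\nu'_t=(\varphi_t^{f'})_*\mu_{a'} .
\end{equation}
The logarithmic densities of the $\nu'_t$ are bounded in $C^3$. In particular, the integral has $C^1$ norm at most $C\|f'-f\|_{C^3}$.

\medskip
\noindent\textit{Step 3: proof of the first assertion.}
Here $a'=a$ is fixed. Put $\nu_t=(\varphi_t^f)_*\mu_a$ and
\[
\mathcal L\chi=-\int_0^1(\Delta_{\nu_t}\chi)\circ\varphi^f_{t-1}\,dt .
\]
By \eqref{eq:identity}, $\|\log(d\nu'_t/d\nu_t)\|_{C^2}\le C\|f'-f\|_{C^4}$. Hence \eqref{eq:xi1} gives
\begin{equation}\label{eq:quadratic}
\|\xi_1-\mathcal L(f'-f)\|_{C^1}\le C\|f'-f\|_{C^4}^2 .
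\end{equation}

Let $Y=\nabla f$, and let $B\subset U$ be a small coordinate ball near a fixed point of $U$. We have $\Delta_{\nu_t}Y=Y\Delta+Q_t$, where $Q_t$ has order at most two. An $f$-trajectory spends time $O(\operatorname{diam}B)$ in $B$, because $f$ increases there at a definite rate. Thus, for $\psi\in\mathcal B(B)$,
\[
\bigl\|\mathcal L(Y\psi)+\Delta\psi-(\Delta\psi)\circ S^{-1}\bigr\|_{C^1}\le C\operatorname{diam}(B)\,\|\psi\|_{C^3}.
\]
Use \eqref{eq:detect} with $\xi=\Delta\psi$, and \eqref{eq:bump} with $P=X\Delta$. For small $B$ we obtain constants $c_1,C_1>0$ with
\[
\|\cM_g\mathcal L(Y\psi)\|_\infty\ge c_1\|\psi\|_{C^3},\qquad\|\mathcal L(Y\psi)\|_{C^1}\le C_1\|\psi\|_{C^3}.
\]

Let $m$ be given by Proposition~\ref{prop:finite} for $\varepsilon=c_1/(2C_1)$. Choose $m+1$ bumps $\psi_0,\dots,\psi_m$ on disjoint balls in $B$. Set $\chi_i=Y\psi_i$ and $\chi(s)=\sum_is_i\chi_i$. From \eqref{eq:finite} and \eqref{eq:quadratic}, for all $s\in\R^{m+1}$,
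\[
|s|\le C\bigl(\|f'-f-\chi(s)\|_{C^4}+\|f'-f\|^2_{C^4}+|\Pi_m(g'-g)|\bigr).
\]
The quadratic term can be absorbed when $\|f'-f\|_{C^4}$ is small. So can the error made by replacing the $\chi_i$ with nearby members of a fixed countable dense subset of $C^\infty(M)$. After this replacement, there is an integer $R$ such that
\begin{equation}\label{eq:star1}
|s|\le R\bigl(\|f'-f-\chi(s)\|_{C^4}+|\Pi_m(g'-g)|\bigr)
\end{equation}
for all $s$ and all collisions $(a,f',g')$ of level $N$ with $\|f'-f\|_{C^4}<1/R$.

Sort the collisions into countably many classes according to $(N,m,R,\chi_0,\dots,\chi_m)$. For one class, let $\Gamma$ be the closure of the set of pairs $(f,\Pi_mg)$ in $C^\infty(M)\times[-N,N]^m$. Its projection $E$ to $C^\infty(M)$ is closed, since the second factor is compact. Inequality \eqref{eq:star1} passes to pairs of points of $\Gamma$. It shows that, for any $f_0$, the set $\{s\in\R^{m+1}:f_0+\chi(s)\in E\}$ is locally a Lipschitz image of a subset of $\R^m$. This set has Lebesgue measure zero, so $E$ is Haar null. The countably many sets $E$ contain every $f$ that is not determined at $\mu_a$.

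\medskip
\noindent\textit{Step 4: a Lipschitz bound for the second assertion.}
Write $\mathcal F$ as an increasing union of compact sets $\mathcal F_N$. From now on, level $N$ also requires $f\in\mathcal F_N$. By \eqref{eq:detect} and \eqref{eq:bump} with $P=X$, there is a coordinate ball $B\subset U$ such that
\[
\|\cM_g(\xi-\xi\circ S^{-1})\|_\infty\ge c\|\xi\|_{C^1},\qquad\xi\in\mathcal B(B).
\]
Combine this with \eqref{eq:xi1} and \eqref{eq:finite}, choose $\varepsilon$ small, and enlarge $m$. The result is
\begin{equation}\label{eq:star2}
\|\xi\|_{C^1}\le m\bigl(\|a'-a-\xi\|_{C^1}+\|f'-f\|_{C^3}+|\Pi_m(g'-g)|\bigr)
\end{equation}
for all $\xi\in\mathcal B(B)$ and all collisions $(a',f',g')$ of level $N$.

Sort the collisions according to $(N,B,m)$ and fix one class. The space $K=\mathcal F_N\times[-N,N]^m$ is compact. Give it the metric $d((f,y),(f',y'))=m(\|f'-f\|_{C^3}+|y'-y|)$. Let $\Gamma\subset C^\infty(M)\times K$ be the closure of the set of points $(a,f,\Pi_mg)$ from this class. Its projection $E$ to the first factor is closed. Passing to the limit in \eqref{eq:star2}, we find
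\begin{equation}\label{eq:lip}
\|a'-a\|_{C^1}\le d(w,w')\qquad\text{if }(a,w),(a',w')\in\Gamma\text{ and }a'-a\in\mathcal B(B).
\end{equation}
It remains to prove that $E$ is Haar null.

\medskip
\noindent\textit{Step 5: entropy count.}
By the theorem of Kolmogorov and Tikhomirov \cite{KT}, for $k>3$ a bounded subset of $C^k(M)$ can be covered by $\exp(C\delta^{-n/(k-3)})$ balls of radius $\delta$ in $C^3$. The set $\mathcal F_N$ is bounded in every $C^k$. Hence $K$ can be covered by at most $2^{H(\delta)}$ sets of diameter less than $\delta$, where $H(\delta)=O(\delta^{-\eta})$ for every $\eta>0$.

Choose disjoint balls $B_1,B_2,\ldots\subset B$. For fixed $j$ we have $H(\rho^j)=O(\rho^{-1/2})$, while $B_j$ contains at least $c_j\rho^{-n}$ disjoint balls of small radius $\rho$. So there is $\rho_j\le1/2$ such that $B_j$ contains $M_j\ge H(\rho_j^j)+j$ disjoint balls of radius $\rho_j$. On these balls place bumps $\beta_{j,1},\dots,\beta_{j,M_j}$ of $C^1$ norm $\rho_j^j$. Their $C^k$ norms are at most $C_k\rho_j^{j+1-k}$. Therefore
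\[
\xi_\sigma=\sum_{j,i}\sigma_{j,i}\beta_{j,i},\qquad\sigma_{j,i}\in\{0,1\},
\]
converges in $C^\infty(M)$, uniformly in $\sigma$. Let the $\sigma_{j,i}$ be independent fair coin tosses.

Fix $a_0\in C^\infty(M)$ and $j$. If $\sigma$ and $\sigma'$ differ in the $j$th block, then $\xi_{\sigma'}-\xi_\sigma$ lies in $\mathcal B(B)$ and has $C^1$ norm at least $\rho_j^j$. By \eqref{eq:lip}, the $j$th block takes at most $2^{H(\rho_j^j)}$ values on the event $\{a_0+\xi_\sigma\in E\}$. This event thus has probability at most $2^{-j}$. As $j$ and $a_0$ are arbitrary, $E$ is Haar null.
\end{proof}

\begin{corollary}[Single-valued WKL divergence]\label{cor:wkl}
In each of the following cases, $f$ is, up to a constant, the only tame connector from the probability measure $\mu$ to $\nu=\Exp_\mu f$. Thus \eqref{eq:wkl}, taken over tame connectors, has exactly one value.
\begin{enumerate}
\item The smooth positive measure $\mu$ is arbitrary, and $f$ lies in a residual subset of $C^\infty(M)$ that depends on $\mu$.
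\item A real-analytic structure on $M$ is fixed, $\mu$ is proportional to $\mu_a$ with $a$ outside one negligible set, and $f$ is any real-analytic function.
\end{enumerate}
In the second case, $\Exp_\mu$ is injective on the whole space of real-analytic potentials modulo constants.
\end{corollary}

\begin{proof}
Morse functions are open and dense in $C^\infty(M)$. The real-analytic functions form a $\sigma$-compact set: they are exhausted by the bounds $|\partial^\gamma f|\le N^{|\gamma|+1}\gamma!$ on finitely many closed analytic coordinate balls whose interiors cover $M$. Now apply Lemma~\ref{lem:tame} and Theorem~\ref{thm:generic}.
\end{proof}

\subsection{An Example on the Circle}

The exceptional sets in Theorem~\ref{thm:generic} can be nonempty.

\begin{proposition}\label{prop:circle}
On $\R/\Z$ there are a smooth positive $\mu$ and two real-analytic Morse potentials, with nonconstant difference, that have the same image under $\Exp_\mu$.
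\end{proposition}

\begin{proof}
Put $c(x)=\cos2\pi(x-\frac13)$. Choose $\kappa>0$ such that $v=e^{-\kappa c}(c+\frac12)$ has mean zero. Then $v$ is the derivative of an analytic Morse function $f$, and its flow has a source at $0$ and a sink at $2/3$. Let $g(x)=-f(x-\frac12)$, and consider the natural lift to $\R$ of $V_\tau=\varphi^g_{-\tau}\circ\varphi^f_\tau$.

For large $\tau$, the map $\varphi^f_\tau$ takes $0.1$ beyond $0.6$, and $\varphi^g_{-\tau}$ takes $0.6$ beyond $1.1$. The translation number of $V_\tau$ is then at least one. It is continuous in $\tau$ and vanishes at $\tau=0$, so it equals $(\sqrt5-1)/2$ for some $\tau$. By Herman's theorem \cite{Herman}, a smooth circle diffeomorphism with this rotation number is smoothly conjugate to a rotation. Hence $V_\tau\neq\mathrm{id}$ preserves a smooth positive measure $\mu$, which means that $\Exp_\mu(\tau f)=\Exp_\mu(\tau g)$.
\end{proof}

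\section{Rigidity of Contracting Gaussian Connectors}\label{sec:gauss}

We now work on $\R^n$ with $\mu=\mathcal N(m_0,\Sigma_0)$, $\Sigma_0\succ0$. Let $f$ be a quadratic potential with Hessian $A\prec0$. After a translation, $f(x)=\frac12x^\top Ax$. Its geodesic is \cite{DatarAy}
\[
\gamma(t)=\mathcal N(m_t,\Sigma_t),\qquad m_t=e^{tA}m_0,\qquad\Sigma_t=e^{tA}\Sigma_0e^{tA}.
\]
The pairs $(\mu,\gamma(\tau))$ obtained in this way are exactly the Gaussian pairs whose optimal transport map is a strict contraction. We write
\[
L_t=\Delta_{\gamma(t)}=\Delta-\langle\Sigma_t^{-1}(x-m_t),\nabla\rangle,
\qquad
\theta=\tfrac18\lambda_{\min}(\Sigma_0^{-1}).
\]

\subsection{Exceptional Lengths}

On homogeneous polynomials of degree $d\ge1$, define the linear map
\[
(J_{d,\tau}q)(x)=\int_0^1\bigl\langle\Sigma_{s\tau}^{-1}e^{s\tau A}x,\ \nabla q(e^{s\tau A}x)\bigr\rangle\,ds .
\]
Let $\mathcal T$ be the set of $\tau>0$ for which some $J_{d,\tau}$ is singular.

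\begin{lemma}
The set $\mathcal T$ is at most countable. It is empty if $A\Sigma_0=\Sigma_0A$ or if $n\le2$.
\end{lemma}

\begin{proof}
Put $P=\Sigma_0^{-1}$. The determinant of $J_{d,\tau}$ is analytic in $\tau$, and $J_{d,0}=\langle Px,\nabla\rangle$ has positive eigenvalues. This proves countability. In an orthonormal eigenbasis of $A$, a monomial $x^\omega$ is mapped to
\[
J_{d,\tau}x^\omega=\sum_jc_j(\omega)\,\omega_j\,(Px)_j\,x^{\omega-e_j},\qquad c_j(\omega)>0 .
\]
In the commuting case we may take $P$ diagonal, and the matrix of $J_{d,\tau}$ is diagonal with positive entries. For $n=2$, use monomials in the variables $\sqrt{P_{ii}}\,x_i$. In each column, the absolute off-diagonal entries then sum to $|P_{12}|/\sqrt{P_{11}P_{22}}<1$ times the diagonal entry, so the matrix is invertible.
\end{proof}

\subsection{Uniqueness among Strongly Concave Potentials}

For $\lambda>0$, let $\mathcal C_\lambda$ be the set of smooth $g$ with bounded Hessian and $\nabla^2g\preceq-\lambda I$. The bound on the Hessian may depend on $g$.

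\begin{theorem}[Gaussian rigidity]\label{thm:gauss}
Fix $\mu$ and $f$ as above, and fix $\lambda>0$.
\begin{enumerate}
\item There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, every $g\in\mathcal C_\lambda$ with $(\varphi_\tau^g)_*\mu=\gamma(\tau)$ differs from $f$ by a constant.
\item For each $\tau\in(0,\infty)\setminus\mathcal T$ there is $\varepsilon>0$ such that every $g\in\mathcal C_\lambda$ with $(\varphi_\tau^g)_*\mu=\gamma(\tau)$ and $|\nabla g-\nabla f|\le\varepsilon$ on $\{|x|\le1/\varepsilon\}$ differs from $f$ by a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau$ range over a bounded interval. Suppose that $g\in\mathcal C_\lambda$, that $(\varphi^g_\tau)_*\mu=\gamma(\tau)$, and that $h=f-g$ is not constant. We may assume $h(0)=0$. The constants in Steps~1--3 do not depend on $g$ or $\tau$.

\medskip
\noindent\textit{Step 1: trajectories.}
Let $p$ be the maximum point of $g$. Strong concavity gives $|x_t-p|\le e^{-\lambda t}|x-p|$. Hence
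\[
\int|x-p|^2d\mu-C\tau(1+|p|)\le\int|x-p|^2d\gamma(\tau)\le e^{-2\lambda\tau}\int|x-p|^2d\mu,
\]
which implies $|p|\le C$. By concavity, the quantity
\[
\tfrac12|x_t-p|^2+t\bigl(g(p)-g(x_t)\bigr)+\tfrac12t^2|\nabla g(x_t)|^2
\]
is nonincreasing. This gives the classical bound $t|\nabla g(x_t)|\le|x-p|$; see \cite{Brezis}. Apply it from time $k\tau/2$ onward when $k\geq1$, and use the contraction when $k=0$. We obtain
\begin{equation}\label{eq:arcs}
\operatorname{diam}\{x_t:k\tau\le t\le(k+1)\tau\}\le\frac{4}{k+1}\,e^{-\lambda k\tau/2}\,|x-p| .
\end{equation}

Use Lemma~\ref{lem:identity} with $g'=f$ and $\mu'=\mu$. Then $\xi_0=\xi_\tau=0$, $u=L_0h$, and $v_t=\dot L_th$. The operator $\dot L_t$ has first order and affine coefficients. The lemma gives
\begin{gather}
\int_0^\tau(L_th)(x_t)\,dt=0,\label{eq:gauss-id}\\
u(x)=-\int_0^\tau\Bigl(1-\frac t\tau\Bigr)v_t(p)\,dt+\sum_{k\ge0}\int_0^\tau\bigl[v_t(x_{(k+1)\tau})-v_t(x_{k\tau+t})\bigr]\,dt.\label{eq:series}
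\end{gather}

\medskip
\noindent\textit{Step 2: weighted bounds.}
Put $r=(1+|x-p|^2)^{1/2}$ and $W=e^{\theta r^2}$. With the flow held fixed, \eqref{eq:gauss-id} and \eqref{eq:series} are linear in $h$. Since $h$ and $u$ grow at most quadratically, we may multiply $h$ by a constant so that
\begin{equation}\label{eq:normal}
\sup\frac{|h|}{W}+\sup\frac{|u|}{r^2W}=1 .
\end{equation}
On the ball of radius $1/r(x)$ about $x$, the weight $W$ varies by a bounded factor and the drift of $L_0$ is $O(r)$. The rescaled interior estimate therefore gives $|\nabla h|\le CrW$, and so $|v_t|\le Cr^2W$. On each bounded set, $h$ is also uniformly bounded in $W^{2,q}$ for every $q<\infty$, and hence in $C^{1,1/2}$.

By \eqref{eq:arcs}, the $k$th term of \eqref{eq:series} is bounded on $\{r\le R\}$ by
\begin{equation}\label{eq:term}
C_R\,\tau\,(k+1)^{-1/2}e^{-\lambda k\tau/4}.
\end{equation}
Summation yields
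\begin{equation}\label{eq:sqrt}
|u|\le C_R\sqrt\tau\qquad\text{on }\{r\le R\}.
\end{equation}

Now let $s=|x-p|\ge1$ and $\Psi(s)=(1+s^2)e^{\theta(1+s^2)}$. The terms of \eqref{eq:series} with $e^{-\lambda k\tau}s<1$ form the series of a point within distance one of $p$, so their sum is bounded. Each remaining term is at most $C\int_0^\tau\Psi(e^{-\lambda(k\tau+t)}s)\,dt$. Together they contribute at most $C+C\int_1^s\Psi(\sigma)\,d\sigma/\sigma\le CW(x)$. Thus
\begin{equation}\label{eq:gain}
|u|\le CW\qquad\text{on }\R^n,
\end{equation}
which improves \eqref{eq:normal} by the factor $r^{-2}$.

\medskip
\noindent\textit{Step 3: localization.}
Direct calculation gives $L_0W\le-\theta^2r^2W$ for large $r$. Let $R$ be large, and put $\kappa=\sup_{r\le R}|h|+C/(\theta R)^2$ with $C$ from \eqref{eq:gain}. The functions $\kappa W\pm h$ are supersolutions of $L_0$ on $\{r\ge R\}$. They are nonnegative on $\{r\le R\}$ and tend to $+\infty$ at infinity. The maximum principle gives $|h|\le\kappa W$. In view of \eqref{eq:normal} and \eqref{eq:gain}, we can fix $R$, independently of $g$ and $\tau$, so that
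\begin{equation}\label{eq:nontrivial}
\sup_{r\le R}|h|+\sup_{r\le R}|u|\ge\tfrac12 .
\end{equation}

\medskip
\noindent\textit{Step 4: passage to the limit.}
If one of the assertions fails, there is a sequence of such pairs $(g_j,\tau_j)$. In the first case $\tau_j\to0$. In the second case $\tau_j=\tau\notin\mathcal T$ and $\nabla g_j\to\nabla f$ locally uniformly. Along a subsequence, the normalized functions $h_j$ converge in $C^1_{\rm loc}$, and weakly in each $W^{2,q}_{\rm loc}$, to a function $h$ with $h(0)=0$. With $u=L_0h$, the limit satisfies
\begin{equation}\label{eq:growth}
|h|+|\nabla h|+|u|=O\bigl(e^{\theta'|x|^2}\bigr)\qquad\text{for every }\theta'>\theta .
\end{equation}

In the first case, $u_j\to0$ locally uniformly by \eqref{eq:sqrt}, so $L_0h=0$. The bound \eqref{eq:growth} permits integration by parts against $\mu$, which gives $\int|\nabla h|^2d\mu=0$. Thus $h=0$, contradicting \eqref{eq:nontrivial}.

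In the second case, $p_j\to0$ and the flows converge locally uniformly to $e^{tA}$. By \eqref{eq:series} and \eqref{eq:term}, $u_j\to u$ locally uniformly. Hence \eqref{eq:gauss-id} and \eqref{eq:series} hold in the limit with $x_t=e^{tA}x$ and $p=0$, and \eqref{eq:nontrivial} shows that $h$ is not constant. By Lemma~\ref{lem:liouville} in Appendix~\ref{app:liouville}, $h$ is a polynomial, of degree $d\ge1$ say. The terms of degree $d$ in \eqref{eq:gauss-id} show that $J_{d,\tau}$ annihilates its leading homogeneous part. This contradicts $\tau\notin\mathcal T$.
\end{proof}

Replacing $g$ by $-g$ gives the same statements for strongly convex connectors from $\gamma(\tau)$ back to $\mu$.

\begin{remark}
Some restriction on the endpoints and some regularity are necessary, as the one-dimensional freedom described in \cite[Remark~1.1]{DNFR} shows. Let $\omega>0$ be smooth and $1$-periodic with $\int_0^1dx/\omega=1$. The field $\omega(x)$ has time-one map $x\mapsto x+1$, so translated Gaussians have many smooth connectors. The field $-x\,\omega(\log|x|)$ has time-one map $x\mapsto x/e$. For $\omega$ close to $1$ in $C^1$, it is the derivative of a strongly concave $C^{1,1}$ function. Smoothness in the second assertion of Theorem~\ref{thm:gauss} therefore cannot be weakened to $C^{1,1}$.
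\end{remark}

\section{Conclusion}

On a closed manifold, the two endpoints of a generic $e_1$-geodesic determine its potential among all tame potentials, whatever the length of the geodesic. From a generic initial density, the $e_1$-exponential map is injective on all real-analytic potentials modulo constants. The WKL divergence of the tame connector is then a function of the endpoints on an infinite-dimensional family of measures. Short tame geodesics are unique among small smooth potentials from every initial density. The same comparison identity gives short-time and local rigidity of contracting Gaussian connectors among strongly concave potentials with bounded Hessian.

These results do not assert that a connector exists for given endpoints. They also do not cover large connectors that are not tame, so the infimum over all smooth connectors used in \cite{SDA} may be smaller than the value in Corollary~\ref{cor:wkl}. In the Gaussian case, we have not treated indefinite generators, nor global uniqueness of long segments among strongly concave potentials.

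\appendix

\section{Recovering a Potential from Its Time-One Map}\label{app:map}

\begin{lemma}\label{lem:map}
Let $f$ and $g$ be potentials on the closed connected manifold $M$, with $g$ tame. If $\varphi_1^f=\varphi_1^g$, then $h=f-g$ is constant.
\end{lemma}

\begin{proof}
Let $T$ be the common map. Its fixed-point set $Z$ is the critical set of both potentials. At $p\in Z$, the exponentials of both Hessians equal $DT(p)$, so the Hessians agree. In a chart around $p$,
\[
Tx-x=\Bigl(\int_0^1D\varphi_t^f(x)\,dt\Bigr)\nabla f(x)=\Bigl(\int_0^1D\varphi_t^g(x)\,dt\Bigr)\nabla g(x).
\]
Both matrices tend to the same invertible matrix as $x\to p$. Thus $|\nabla h|=o(|\nabla g|)$ near $Z$.

Fix $s\in\R$ and put $F=g+sh$. There is $\delta>0$ such that
\begin{equation}\label{eq:lyap}
\langle\nabla F,\nabla g\rangle\ge\tfrac12|\nabla g|^2\qquad\text{on }\{|\nabla g|\le\delta\}.
\end{equation}
The field $\nabla F$ is $T$-invariant, being a linear combination of $\nabla f$ and $\nabla g$. Its zero set is therefore $T$-invariant and contains $Z$. Every $T$-orbit approaches $Z$, so by \eqref{eq:lyap} this zero set equals $Z$.

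Fix $x\in M$, put $q=\lim_{k\to\infty}T^kx$, and let $V=\{y:T^ky\to q\}$. The flow of $\nabla F$ commutes with $T$ and fixes $q$, so it preserves $V$. Hence $F$ attains its maximum over $\overline V$ at a point $z\in Z$. Choose $y_j\in V$ with $y_j\to z$. The forward $g$-trajectory of $y_j$ stays in $V$. If it reached $\{|\nabla g|=\delta\}$, then by \eqref{eq:lyap} the value of $F$ would have increased by a fixed positive amount, since $|\nabla g|$ needs a definite time to grow from $\delta/2$ to $\delta$. For large $j$ this would exceed the maximum. So \eqref{eq:lyap} holds along the whole forward trajectory, and
\[
F(q)\ge\lim_jF(y_j)=F(z)\ge F(x).
\]
This is true for every $s$, so $h(x)=h(q)$. Thus $h$ is constant on $V$. The flows of $\nabla f$ and $\nabla g$ both preserve $V$, so $\nabla h(x)$ is orthogonal to $\nabla f(x)$ and $\nabla g(x)$. It follows that $\nabla h(x)=0$.
\end{proof}

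\section{A Liouville Theorem for the Linearized Gaussian Equation}\label{app:liouville}

We keep the notation of Section~\ref{sec:gauss}, with $u=L_0h$ and $v_t=\dot L_th$.

\begin{lemma}\label{lem:liouville}
Let $\tau>0$, and let $h\in W^{2,q}_{\rm loc}(\R^n)$ for all $q<\infty$. Suppose that $h$ satisfies \eqref{eq:growth}, and that \eqref{eq:series} holds with $x_t=e^{tA}x$ and $p=0$. Then $h$ is a polynomial.
\end{lemma}

\begin{proof}
We first bound the derivatives. Let $B_\rho$ be the centered ball of radius $\rho\ge2$. We claim that, for $s=\frac32,\frac52,\dots$ and every $\theta'>\theta$,
\[
\|h\|_{C^s(B_\rho)}=O\bigl(e^{\theta'\rho^2}\bigr).
\]
For $s=\frac32$ this follows from \eqref{eq:growth} and interior estimates for $\Delta$. Assume it for $s$. Since $A\prec0$, every function $v$ satisfies
\[
\|v\circ e^{tA}-v(0)\|_{C^{s-1}(B_\rho)}\le C\rho\,e^{-ct}\|v\|_{C^{s-1}(B_\rho)},\qquad t\ge0,
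\]
with $c>0$. Thus \eqref{eq:series} converges in $C^{s-1}(B_\rho)$, and $\Delta h$ satisfies the claimed bound in that norm. The Schauder estimate gives the claim for $s+1$.

Let $H=\nabla^kh$, with the Euclidean norm on tensors. Below, positive constants $c$ and $C$ do not depend on $k$. We have $\nabla^kL_th=(L_t-P_t^{(k)})H$, where $P_t^{(k)}$ is the sum of the actions of $\Sigma_t^{-1}$ on the $k$ tensor slots. In particular, for $0\le t\le\tau$,
\[
P_0^{(k)}\succeq ckI,\qquad|\nabla^kv_t|\le V:=C\bigl((1+|x|)|\nabla H|+k|H|\bigr).
\]
Differentiating \eqref{eq:series} $k$ times gives
\begin{equation}\label{eq:diff}
\bigl|(L_0-P_0^{(k)})H\bigr|(x)\le\int_0^\infty e^{-ckt}\,V(e^{tA}x)\,\pi(dt),
\qquad\pi=dt+\tau\sum_{i\ge1}\delta_{i\tau}.
\end{equation}

Put $w=e^{-3\theta|x|^2}$ and
\[
\mathcal E=\int\bigl(|\nabla H|^2+(k+|x|^2)|H|^2\bigr)w\,dx,
\]
which is finite by the first paragraph. Since $6\theta<\lambda_{\min}(\Sigma_0^{-1})$, the formal adjoint satisfies $L_0^*w\le(C-c|x|^2)w$. For large $k$, integration by parts therefore gives
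\[
-\int\bigl\langle H,(L_0-P_0^{(k)})H\bigr\rangle w\,dx\ge c\,\mathcal E .
\]
On the other hand, $|e^{tA}x|\le|x|$, and $\|F\circ e^{tA}\|_{L^2(w)}\le e^{t|\operatorname{Tr}A|/2}\|F\|_{L^2(w)}$ for every function $F$. Multiply \eqref{eq:diff} by $|H|w$, integrate, and use the Cauchy--Schwarz inequality. This yields
\[
c\,\mathcal E\le C\,\mathcal E\int_0^\infty e^{-(ck-C)t}\,\pi(dt).
\]
The last integral tends to zero as $k\to\infty$. Hence $\nabla^kh=0$ for large $k$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AyAmari} N. Ay, S. Amari: A novel approach to canonical divergences within information geometry. Entropy \textbf{17}, 8111--8129 (2015)

\bibitem{Ay} N. Ay: Information geometry of the Otto metric. Information Geometry (2024); correction (2025)

\bibitem{Otto} F. Otto: The geometry of dissipative evolution equations: the porous medium equation. Comm. Partial Differential Equations \textbf{26}, 101--174 (2001)

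\bibitem{DatarAy} A. Datar, N. Ay: Information geometry for Wasserstein KL divergence of Gaussian measures on $\R^n$. arXiv:2503.24022

\bibitem{SDA} V. Stein, A. Datar, N. Ay: Well-posed KL-regularized control via Wasserstein and Kalman--Wasserstein KL divergences. arXiv:2602.02250

\bibitem{DNFR} N. De Nitti, X. Fern\'andez-Real: Optimal transport of measures via autonomous vector fields. arXiv:2405.06503

\bibitem{Szekeres} G. Szekeres: Regular iteration of real and complex functions. Acta Math. \textbf{100}, 203--258 (1958)

\bibitem{Kopell} N. Kopell: Commuting diffeomorphisms. In: Global Analysis, Proc. Sympos. Pure Math. \textbf{14}, 165--184 (1970)

\bibitem{Hashimoto} T. Hashimoto, D. Gifford, T. Jaakkola: Learning population-level diffusions with generative RNNs. In: Proc. ICML (2016)

\bibitem{Guan} V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, E. Robeva: Gradient-flow SDEs have unique transient population dynamics. In: Proc. AISTATS (2026). arXiv:2505.21770

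\bibitem{BGY} J. Botvinick-Greenhouse, Y. Yang: On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671

\bibitem{EBN} H. Eynard-Bontemps, A. Navas: Mather invariant, distortion, and conjugates for diffeomorphisms of the interval. J. Funct. Anal. \textbf{281} (2021)

\bibitem{Palis} J. Palis: Vector fields generate few diffeomorphisms. Bull. Amer. Math. Soc. \textbf{80}, 503--505 (1974)

\bibitem{GT} D. Gilbarg, N. S. Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer (1983)

\bibitem{Loj} S. \L ojasiewicz: Sur les trajectoires du gradient d'une fonction analytique. In: Seminari di Geometria 1982--1983, Universit\`a di Bologna, 115--117 (1984)

\bibitem{Christensen} J. P. R. Christensen: On sets of Haar measure zero in abelian Polish groups. Israel J. Math. \textbf{13}, 255--260 (1972)

\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke: Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. Bull. Amer. Math. Soc. \textbf{27}, 217--238 (1992)

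\bibitem{KT} A. N. Kolmogorov, V. M. Tikhomirov: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk \textbf{14}(2), 3--86 (1959)

\bibitem{Herman} M. R. Herman: Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. Publ. Math. IH\'ES \textbf{49}, 5--233 (1979)

\bibitem{Brezis} H. Brezis: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)

\end{thebibliography}

\end{document}
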